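# Greenlining without enumeration: Faster search over criteria that combine a few tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenlining replaces a selection criterion by the most similar criterion whose results are diverse. Borgs et al. (2019) proved this problem NP-complete for conjunctions of cutoffs, solved it by enumeration when there are few cutoffs, and asked for an approximation algorithm. We study criteria that combine two or more linear tests by any Boolean rule, using a constant number $p$ of parameters. On $m$ applicants, there can be on the order of $m^p$ such criteria.

If no test holds more than half of the parameters, we satisfy the diversity constraint while changing at most $1+\epsilon$ times the minimum number of decisions, in time $O(m^{p/2+\delta}/\epsilon^2)$ for any fixed $\delta>0$. If the tests split into two groups whose parameter counts differ by at most one, as cutoffs always do, we find the exact optimum in time $O(m^{(p+1)/2+\delta})$. For conjunctions, we match both exponents by reductions from maximum-weight clique. The first reduction applies to every approximation ratio, and the second lets the original criterion use one extra feature. Our method also minimizes the training error of any fixed Boolean combination of $k\ge2$ half-spaces in fixed dimension $h$ in time $O(m^{kh/2+\delta})$.

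## Introduction

Suppose an admissions officer has a criterion she trusts, but it admits too few minority students. She would like a replacement that meets a diversity target and overturns as few decisions as possible. Borgs et al. (2019) call this task *algorithmic greenlining*. In their experiments, combining several cutoffs preserved more of the original decisions than using one. However, each extra cutoff multiplies the number of candidate criteria by the number of applicants. They identify this cost as a limitation of their approach.

We show that roughly the square root of the enumeration cost suffices. This holds for cutoffs, and also for combinations of *scorecards*, which compare a weighted average of features to a threshold. The weights are part of the search, and we make no assumption about the applicants. The table gives exponents of $m$, omitting an arbitrarily small $\delta$. The numbers $d,k\ge2$ and $h$ are constants.

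| Criteria | Enumeration | $(1+\epsilon)$-approximate | Exact |
|---|---|---|---|
| $d$ cutoffs | $d$ | $d/2$ | $(d+1)/2$ |
| $k$ scorecards with $h$ features each, $k$ even | $kh$ | $kh/2$ | $(kh+1)/2$ |
| The same, $k$ odd | $kh$ | $kh/2$ | $kh/2+2$ |

For example, approximately optimizing two scorecards jointly has the same exponent as enumerating one of them. Only similarity is approximated: the diversity constraint is never violated.

For conjunctions, our reductions match the approximate column and the first two exact entries, under conditions listed in Theorem 3. If exhaustive search is essentially optimal for maximum-weight clique, then in the first two rows approximation saves a factor of $m^{1/2\pm o(1)}$, and accepting a worse ratio saves nothing more.

The algorithms rest on one observation. An applicant couples two tests only while both of her outcomes are undecided. Once just one is undecided, her contribution can be charged to the candidate settings of that test. We can then discard most of those candidates, because few applicants remain who can tell them apart.

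## Related work

**Searching for diverse criteria.** Besides Borgs et al. (2019), several database papers minimally modify a query to meet diversity constraints (Shetiya et al., 2022; Li et al., 2023; Campbell et al., 2024). Asudeh et al. (2019) and Cai (2026) adjust a single linear scoring function. We are not aware of an earlier square-root bound for these problems with an arbitrary constant number of cutoffs.

**Axis-aligned optimization.** Without the similarity objective, the problem for $d$ cutoffs is a weighted depth problem. There the exponent $d/2$ follows from the methods of Overmars and Yap (1991) and Chan (2013), which are the closest earlier work. We borrow Chan's alternation between simplifying an instance and cutting it with weights. We extend simplification from intervals to hyperplane arrangements, and we carry approximate counts along using standard trimming (Ibarra and Kim, 1975; Papadimitriou and Yannakakis, 2000). Our exact algorithm keeps a narrow band of counts, as Chan and Har-Peled (2021) do for planar rectangles.

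**Combinations of half-spaces.** Fitting two half-spaces is NP-hard in unbounded dimension (Megiddo, 1988; Blum and Rivest, 1992). In fixed dimension $h$, the standard method enumerates the $O(m^h)$ behaviors of each half-space (e.g., Khalife and Basu, 2022). To our knowledge, the exponent $kh/2$ for general $h$ is new.

**Lower bounds.** Chan (2010), Giannopoulos et al. (2012), and Backurs, Dikkala, and Tzamos (2016) encode cliques by boxes, and our lower bounds for approximation adapt this idea. For exact search, we use the similarity constraint to encode one more vertex. That step uses convexity to force several numbers to be equal, an idea going back to Behrend (1946).

## The general model and notation

There are $m\ge2$ applicants, indexed by $[m]=\{1,\dots,m\}$. Applicant $i$ belongs to the minority group to degree $z_i\in[0,1]$. The original criterion $t$ admits a set $E_t\subseteq[m]$, which may be arbitrary.

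A new criterion combines $k\ge2$ *tests*. Test $j$ has a parameter vector $b_j\in P_j$, where $P_j\subseteq\mathbb R^{h_j}$ is a nonempty polyhedron given by $O(1)$ inequalities. For each applicant $i$ we are given an affine function $\ell_{ij}$, and she passes test $j$ if $\ell_{ij}(b_j)\ge0$. Given $\boldsymbol b=(b_1,\dots,b_k)$, let $y_i(\boldsymbol b)\in\{0,1\}^k$ record which tests she passes. A fixed rule $\phi:\{0,1\}^k\to\{0,1\}$ determines the admitted set
$$E_{\boldsymbol b}=\{i:\phi(y_i(\boldsymbol b))=1\}.$$

**Definition 1** (Greenlining problem). Given a target $c\in[0,1]$, the criterion $\boldsymbol b$ is *diverse* if $E_{\boldsymbol b}\ne\emptyset$ and $\frac1{|E_{\boldsymbol b}|}\sum_{i\in E_{\boldsymbol b}}z_i\ge c$. The goal is to find a diverse criterion minimizing $\texttt{dist}(\boldsymbol b)=|E_t\Delta E_{\boldsymbol b}|$. We denote the minimum by $\mathrm{OPT}$.

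Define the *surplus* of $\boldsymbol b$ to be $\sum_{i\in E_{\boldsymbol b}}(z_i-c,1)\in\mathbb R^2$, and order $\mathbb R^2$ lexicographically. Then $\boldsymbol b$ is diverse if and only if its surplus exceeds $(0,0)$.

**Notation.** Let $p=\sum_jh_j$ and $h=\max_jh_j$. The tests are *balanced* if some subset of them has exactly $\lfloor p/2\rfloor$ parameters. Running times are in the real RAM model. Except in Theorem 3(c), $p$ is constant. Hidden constants may depend on $p$ and on the constants $g$ and $\delta$ below.

## General model instantiations

### Cutoffs

Let applicant $i$ have features $\boldsymbol x_i\in\mathbb R^d$, and set $\ell_{ij}(b_j)=x_i[j]-b_j$. Then $p=k=d$ and $h=1$, and the tests are balanced. When $\phi$ is a conjunction and $t$ has the same form, Definition 1 is the optimization version of the hyperplane intersection suggestion problem of Borgs et al. (2019).

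### Scorecards

A scorecard on $h_j$ features passes $\boldsymbol x$ if $\sum_au_ax[a]\ge\theta$, where the weights $u_a$ are nonnegative and sum to one. It has $h_j$ free parameters, including $\theta$. Different scorecards may use the same or different features. For instance, a university might require both an academic score and a service score, or accept either one.

## Search guarantees

Our first result applies to any additive objectives. Give each applicant a *value* $v_i(y)$ for each $y\in\{0,1\}^k$. A value consists of a *gain*, in $\mathbb R$ or in lexicographically ordered $\mathbb R^2$, and $g\ge0$ *counts*, each in $\{0,1\}$. The value of a criterion is $v(\boldsymbol b)=\sum_iv_i(y_i(\boldsymbol b))$.

We say that $\boldsymbol b'$ *covers $\boldsymbol b$ within a factor $\rho$* if its gain is at least that of $\boldsymbol b$, and each of its counts is between $1/\rho$ and $\rho$ times the corresponding count of $\boldsymbol b$. The theorems are proved in the appendix.

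**Theorem 1.** *Fix $p$, $g$, and $\delta>0$. For any $\epsilon\in(0,1]$, a deterministic algorithm running in time*
$$O\left(m^{\max\{p/2,\,h\}+\delta}\,\epsilon^{-2g}\right)$$
*returns a list of criteria, with their values, such that every criterion is covered within a factor $1+\epsilon$ by one on the list.*

**Corollary 1.** *Fix $p$ and $\delta>0$, and suppose $h\le p/2$. In time $O(m^{p/2+\delta}/\epsilon^2)$, we can find a diverse criterion at distance at most $(1+\epsilon)\mathrm{OPT}$, or report that no diverse criterion exists.*

*Proof.* Take surplus as the gain and distance as the only count. A criterion that covers an optimal one is diverse and has distance at most $(1+\epsilon)\mathrm{OPT}$. Return the closest diverse criterion on the list. □

**Corollary 2.** *Fix $k\ge2$, $h\ge1$, $\delta>0$, and $\phi$. Given $m$ weighted, labeled points in $\mathbb R^h$, we can find $k$ half-spaces whose combination under $\phi$ has minimum weighted training error in time $O(m^{kh/2+\delta})$.*

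*Proof.* Scale each half-space so that some coordinate of its normal is $\pm1$. There are $(2h)^k$ ways to choose these coordinates and signs, and each leaves $h$ parameters per half-space. For each choice, apply Theorem 1 with $g=0$ and negative error as the gain. □

Additional counts handle additional requirements. For example, the experiments of Borgs et al. (2019) bound both the class size and the minority share from both sides. With binary $z_i$, their program depends on three counts: displaced applicants, newly admitted applicants, and admitted minority applicants. Taking $\epsilon=1/(2m)$ preserves all counts exactly, so Theorem 1 solves that program in time $O(m^{d/2+6+\delta})$.

### Exact search

The same choice of $\epsilon$ solves Definition 1 exactly with exponent $\max\{p/2,h\}+2+\delta$. A second algorithm does better for balanced tests.

**Theorem 2.** *Fix $p$ and $\delta>0$. If the tests are balanced, a deterministic algorithm solves the greenlining problem exactly in time $O(m^{(p+1)/2+\delta})$.*

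### Matching reductions

**Definition 2** (Weighted $\kappa$-clique). The input consists of integer weights $w_{aa'}(e,e')$ for $1\le a<a'\le\kappa$ and $e,e'\in[n]$, and an integer $R$, all of magnitude $n^{O(1)}$. Are there $e_1,\dots,e_\kappa\in[n]$ with $\sum_{a<a'}w_{aa'}(e_a,e_{a'})\ge R$?

Exhaustive search takes time $O(n^\kappa)$.

**Theorem 3.** *Let $\phi$ be a conjunction and fix $h_1,\dots,h_k$. The following reductions take time $O(n^2)$ and produce $O(n^2)$ applicants with rational $z_i$.*

*(a) Weighted $p$-clique reduces to deciding whether a diverse criterion exists. The original criterion admits everyone.*

*(b) Weighted $(p+1)$-clique reduces to deciding whether $\mathrm{OPT}\le s$ for a given $s$. The original criterion is a cutoff on one additional feature.*

*In both, the tests are scorecards on disjoint sets of features, and the reduction chooses the polyhedra $P_j$. If all tests are cutoffs, we may take $P_j=\mathbb R$. Moreover:*

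*(c) Deciding whether an $n$-vertex graph has a $d$-clique reduces, in time polynomial in $n$ and $d$, to deciding whether a diverse conjunction of $d$ cutoffs exists, with $m=O(d^2n^2)$ and all $z_i\in\{0,1\}$.*

An approximation algorithm with any ratio must return a diverse criterion whenever one exists. If it runs in time $O(m^{p/2-\gamma})$, part (a) therefore solves weighted $p$-clique in time $O(n^2+n^{p-2\gamma})$. Likewise, an exact algorithm running in time $O(m^{(p+1)/2-\gamma})$ solves weighted $(p+1)$-clique in time $O(n^2+n^{p+1-2\gamma})$.

By part (c), no approximation algorithm that respects the diversity constraint runs in time polynomial in both $m$ and $d$ unless P = NP. None runs in time $f(d)\,m^{O(1)}$ unless FPT = W[1].

## Limitations

Theorem 3 consists of reductions. It shows that our exponents are optimal only if exhaustive search for weighted cliques cannot be improved polynomially. Since its scorecards use disjoint features, it does not show that Corollary 2 is optimal.

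Two gaps remain for exact search. If the original criterion must be a conjunction of cutoffs on the same $d$ features, our algorithm has exponent $(d+1)/2$ but our reductions give only $d/2$. Our bounds also do not match for unbalanced tests.

Lastly, the hidden constants grow quickly with $p$ and $1/\delta$, and we have not implemented the algorithms.

## Conclusion

For a constant number of parameters, with no test holding more than half of them, a nearly closest diverse criterion can be found in about the square root of the time needed to enumerate criteria. For balanced tests, exact search costs another factor of about $\sqrt m$. These results give an approximation algorithm of the kind Borgs et al. (2019) asked for, and show that lowering either exponent would also speed up the search for weighted cliques.

## References

Asudeh, A.; Jagadish, H. V.; Stoyanovich, J.; and Das, G. 2019. Designing fair ranking schemes. In *SIGMOD*.

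Backurs, A.; Dikkala, N.; and Tzamos, C. 2016. Tight hardness results for maximum weight rectangles. In *ICALP*.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32.

Blum, A., and Rivest, R. L. 1992. Training a 3-node neural network is NP-complete. *Neural Networks* 5.

Borgs, C.; Chayes, J.; Haghtalab, N.; Kalai, A. T.; and Vitercik, E. 2019. Algorithmic greenlining: An approach to increase diversity. In *AIES*.

Cai, G. 2026. Generalizing fair top-$k$ selection: An integrative approach. arXiv:2603.04689.

Campbell, F. S.; Silberstein, A.; Stoyanovich, J.; and Moskovitch, Y. 2024. Query refinement for diverse top-$k$ selection. arXiv:2403.17786.

Chan, T. M. 2010. A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry* 43.

Chan, T. M. 2013. Klee's measure problem made easy. In *FOCS*.

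Chan, T. M., and Har-Peled, S. 2021. Smallest $k$-enclosing rectangle revisited. *Discrete & Computational Geometry* 66.

Chazelle, B. 1993. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry* 9.

Edelsbrunner, H.; O'Rourke, J.; and Seidel, R. 1986. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing* 15.

Giannopoulos, P.; Knauer, C.; Wahlström, M.; and Werner, D. 2012. Hardness of discrepancy computation and $\epsilon$-net verification in high dimension. *Journal of Complexity* 28.

Ibarra, O. H., and Kim, C. E. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22.

Khalife, S., and Basu, A. 2022. Neural networks with linear threshold activations: Structure and algorithms. In *IPCO*.

Li, J.; Moskovitch, Y.; Stoyanovich, J.; and Jagadish, H. V. 2023. Query refinement for diversity constraint satisfaction. *Proceedings of the VLDB Endowment* 17.

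Matoušek, J. 1991. Cutting hyperplane arrangements. *Discrete & Computational Geometry* 6.

Megiddo, N. 1988. On the complexity of polyhedral separability. *Discrete & Computational Geometry* 3.

Overmars, M. H., and Yap, C.-K. 1991. New upper bounds in Klee's measure problem. *SIAM Journal on Computing* 20.

Papadimitriou, C. H., and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. In *FOCS*.

Shetiya, S.; Swift, I. P.; Asudeh, A.; and Das, G. 2022. Fairness-aware range queries for selecting unbiased data. In *ICDE*.

## Proofs of search guarantees

We use two published results, both for fixed dimension $n$.

- **Arrangements** (Edelsbrunner, O'Rourke, and Seidel, 1986). An arrangement of $q\ge2$ hyperplanes in $\mathbb R^n$ has $O(q^n)$ faces, and a point in each can be found in time $O(q^n\log q)$.
- **Cuttings** (Matoušek, 1991; Chazelle, 1993). Given $q$ weighted hyperplanes and a constant $r\ge2$, we can deterministically cover $\mathbb R^n$ in time $O(q)$ by at most $C_nr^n$ possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex carry at most a $1/r$ fraction of the weight. The constant $C_n$ depends only on $n$.

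Apply the first result to the zero sets of $\ell_{1j},\dots,\ell_{mj}$ and the hyperplanes bounding $P_j$. This gives a set $S_j\subseteq P_j$ of $O(m^{h_j})$ points realizing every possible outcome of test $j$ on the applicants. It suffices to search $S_1\times\dots\times S_k$.

A *bundle* is a tuple of at most $k$ affine functions. Its *outcome* at a point records which of them are nonnegative there.

**Lemma 1.** *There is a constant $A$, depending only on $p$, with the following property. Let $n\le p$ and let $r\ge2$ be constant. Given $q$ weighted bundles on $\mathbb R^n$, in time $O(q+1)$ we can cover $\mathbb R^n$ by at most $Ar^n$ cells, each with a constant-time membership test, and list for each cell some bundles said to* cross *it. The crossing bundles carry at most a $1/r$ fraction of the weight. Every other bundle has constant outcome on the cell.*

*Proof.* Give each hyperplane the weight of its bundle and compute a cutting with parameter $kr$. The cells are the relatively open faces of the simplices, including their interiors. For a face of a simplex $\Delta$, list the bundles having a hyperplane that meets the interior of $\Delta$. These carry at most a $1/r$ fraction of the bundle weight.

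Suppose an affine function is nonnegative at one point of the face and negative at another. Since the face is relatively open, the function is also positive somewhere on it. Its zero set therefore meets the interior of $\Delta$, so its bundle is listed. □

**Lemma 2.** *Fix $n\le p$ and $\delta>0$. Suppose we are given $N$ points in $\mathbb R^n$, bundles with weights at least $1$ and total weight at most $W$, and a number $\tau\in[1,W]$. In time*
$$O\left(N\log(2W)+W(W/\tau)^{n-1+\delta}\right)$$
*we can partition the points into $O((W/\tau)^{n+\delta})$ groups so that, in each group, the bundles with nonconstant outcome have total weight less than $\tau$.*

*If $\tau=1$ and each bundle assigns a value to each of its outcomes, we can compute the total value at every point in the same time.*

*Proof.* Choose $r$ with $A\le r^\delta$. Apply Lemma 1 and assign each point to one cell containing it. In each cell that receives a point, recurse on the crossing bundles. Stop at the first level $\nu$ with $W/r^\nu<\tau$, and let the cells of that level define the groups.

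Level $\nu$ has at most $r^{(n+\delta)\nu}$ cells, each crossed by at most $W/r^\nu$ bundles. At the last level, $r^\nu\le rW/\tau$. Each point costs constant time per level, and summing the remaining work over the levels gives the stated bound.

To compute values, let each cell carry the total value of the bundles dropped on the way to it. A dropped bundle can be evaluated at any point assigned to the cell. When $\tau=1$, all bundles are eventually dropped. □

### Proof of Theorem 1

We may assume $\epsilon\ge1/(2m)$, since that accuracy already preserves every count. Choose a constant $r\ge2$ with
$$A^kr^p\le(r^2/2)^{p/2+\delta}.\tag{1}$$

Let $\eta\in(0,1]$ be a parameter that we set below. We put the count $0$ in its own *bucket* and a count $x\ge1$ in bucket $\lfloor\log_{1+\eta}x\rfloor$. The $g$ counts of a value then fall into one of $B=O((\eta^{-1}\log m)^g)$ bucket vectors.

A *subproblem* consists of:

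- a set $Q$ of *pending* applicants, and for each $i\in Q$ a set $J_i\subseteq[k]$ of at least two *open* tests;
- nonempty lists $L_j\subseteq S_j$, with a stored value $F_j(b_j)$ for each entry, whose counts are nonnegative integers.

We maintain two invariants. First, if $i\in Q$ and $j\notin J_i$, then applicant $i$'s outcome on test $j$ is constant on $L_j$. Second, every $\boldsymbol b\in L_1\times\dots\times L_k$ satisfies
$$v(\boldsymbol b)=\sum_{j=1}^kF_j(b_j)+\sum_{i\in Q}v_i(y_i(\boldsymbol b)).\tag{2}$$
At the root, $Q=[m]$, $J_i=[k]$, $L_j=S_j$, and all stored values are zero.

The *weight* of a pending applicant is $\omega_i=r^{2|J_i|}$, and the weight of a subproblem is $\sum_{i\in Q}\omega_i$. A subproblem with $Q\ne\emptyset$ creates its children in three steps.

**Split.** We choose cells $\Delta_1,\dots,\Delta_k$ in order, branching over every choice. All pending applicants begin *intact*. At stage $j$, consider the intact applicants with $j\in J_i$. Apply Lemma 1 to their functions $\ell_{ij}$, with weights $\omega_ir^{|J_i\cap[j-1]|}$, and choose a cell $\Delta_j$. Those whose function does not cross $\Delta_j$ cease to be intact.

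After stage $k$, replace each $L_j$ by $L_j\cap\Delta_j$, and drop the child if some list is empty. If applicant $i$ ceased to be intact at stage $j$, remove $j$ from $J_i$. The first invariant is preserved, because her outcome on that test is constant on $\Delta_j$.

**Settle.** Suppose now $J_i=\{j\}$. On the product of the lists, $v_i(y_i(\boldsymbol b))$ depends only on $b_j$. Add this quantity to $F_j(b_j)$ for every entry and remove $i$ from $Q$. This preserves Equation (2). For each $j$, we perform all these additions together using Lemma 2 with unit weights and $\tau=1$.

**Trim.** For each $j$, use Lemma 2 with unit weights and $\tau=1$ to partition $L_j$ into groups on which every remaining pending applicant has a constant outcome on test $j$. For each group and bucket vector, keep one entry with the largest stored gain.

**Claim 1.** *A subproblem of weight $W$ has at most $A^kr^p$ children, each of weight at most $2W/r^2$.*

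*Proof.* Stage $j$ has at most $Ar^{h_j}$ choices, which bounds the number of children. Fix a child. Using the parent's sets $J_i$ and weights $\omega_i$, define
$$\Phi_j=\sum_{i\text{ intact after stage }j}\omega_i\,r^{|J_i\cap[j]|},$$
so that $\Phi_0=W$. At stage $j$, terms with $j\notin J_i$ do not change. Of the other terms, at most a $1/r$ fraction by weight survives, and each survivor is multiplied by $r$. Thus $\Phi_j\le\Phi_{j-1}$, and $\Phi_k\le W$.

Since $|J_i|\ge2$, the applicants who remain intact have total weight at most $\Phi_k/r^2\le W/r^2$. Every other applicant loses an open test, so her weight is divided by $r^2$ or she is settled. Together, these applicants contribute at most $W/r^2$. □

**Claim 2.** *If $Q\neq\emptyset$, every criterion in the product of a subproblem's lists is covered within a factor $1+\eta$ by a criterion in the product of some child's lists.*

*Proof.* Given $\boldsymbol b$, choose at each stage a cell $\Delta_j$ containing $b_j$. In the resulting child, let $b_j'$ be the entry kept for the group and bucket vector of $b_j$. Every pending applicant of the child has $y_i(\boldsymbol b')=y_i(\boldsymbol b)$, so the second sum in Equation (2) is unchanged. In the first sum, no gain decreases and each count changes by a factor of at most $1+\eta$. All counts are nonnegative, so the same holds for the totals. □

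At a leaf, $Q$ is empty. Each list has $O(B)$ entries, and $v(\boldsymbol b)=\sum_jF_j(b_j)$. Form all pairs from $L_1$ and $L_2$, add their values, and keep the best gain for each bucket vector. Combine the result with $L_3$ in the same way, and so on. This examines $O(B^2)$ pairs and loses a factor of at most $(1+\eta)^{k-1}$. The algorithm returns the resulting criteria from all leaves.

Let $W_0=mr^{2k}$ and $W_\nu=W_0(2/r^2)^\nu$. By Claim 1, a subproblem at level $\nu$ has weight at most $W_\nu$. The depth is therefore at most $D=1+\lfloor\log_{r^2/2}W_0\rfloor=O(\log m)$, and $W_\nu\ge2/r^2$ at every level that occurs. Set $\eta=\epsilon/(2(D+k))$. By Claim 2, every criterion is covered within a factor
$$(1+\eta)^{D+k}\le e^{\epsilon/2}\le1+\epsilon.$$

It remains to bound the time. At level $\nu$ we have $|Q|\le W_\nu$, so each list has $O(BW_\nu^{h+\delta})$ entries. This also holds at the root. By Lemmas 1 and 2, creating the children of one subproblem takes time $O(BW_\nu^{h+\delta}\log m)$, including sorting by bucket. By Claim 1 and Inequality (1), level $\nu$ has at most $(W_0/W_\nu)^{p/2+\delta}$ subproblems. Including its leaves, the level costs
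$$O\left((W_0/W_\nu)^{p/2+\delta}\,W_\nu^{h+\delta}\,B^2\log m\right)=O\left(m^{\max\{p/2,h\}+\delta}B^2\log m\right).$$
There are $O(\log m)$ levels, and $B=O((\epsilon^{-1}\log^2m)^g)$. Running the algorithm with $\delta/2$ in place of $\delta$ absorbs the logarithms. □

### Proof of Theorem 2

We show how to maximize surplus subject to $\texttt{dist}\le s$. Binary search over $s\in\{0,\dots,m\}$ then solves the problem. Values consist of the surplus and one count, the distance.

Divide the tests into a left group with $p_1=\lceil p/2\rceil$ parameters and a right group with $p_2=\lfloor p/2\rfloor$ parameters. Write a criterion as $(\alpha,\beta)$. Each applicant has a left bundle on $\mathbb R^{p_1}$ and a right bundle on $\mathbb R^{p_2}$. Taking products of the sets $S_j$ gives $O(m^{p_1})$ left candidates and $O(m^{p_2})$ right candidates.

A subproblem consists of a nonempty set $U$ of left candidates, a list $L$ of right candidates, and a set $Q$ of pending applicants. Every applicant outside $Q$ has a constant left outcome on $U$. The total value of these applicants under $(\alpha,\beta)$ is thus the same for all $\alpha\in U$, and we store it as $F(\beta)$. The root contains all candidates and has $Q=[m]$.

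Choose a constant $r\ge2$ with $A\le r^\delta$. If $Q\ne\emptyset$, apply Lemma 1 to the left bundles of $Q$ with unit weights, and assign each $\alpha\in U$ to one cell containing it. Each cell that receives a candidate becomes a child with its own copy of $L$. Only the crossing applicants remain pending. We add the values of the others to $F$ using Lemma 2.

A child at level $\nu$ has $|Q|\le m/r^\nu$. Let $q=\max\{1,m/r^\nu\}$. We partition the child's list using Lemma 2, in one of two ways.

- If $q\le\sqrt m$, use the right bundles of $Q$, with unit weights, $W=q$, and $\tau=1$.
- If $q>\sqrt m$, use the right bundles of all applicants. Give weight $m/q$ to those in $Q$ and weight $1$ to the others, and take $W=2m$ and $\tau=m/q$.

In either case there are $O(q^{p_2+\delta})$ groups, and each pending applicant has a constant right outcome on each group.

Next, delete every entry whose stored distance exceeds $s$. Label each remaining entry by the larger of its stored distance and $s-|Q|$. For each group and label, keep one entry with the largest stored surplus.

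**Claim 3.** *This pruning preserves the maximum surplus among criteria in $U\times L$ with distance at most $s$. It leaves $O(q^{p_2+\delta}\min\{q,m/q\})$ entries.*

*Proof.* Suppose $(\alpha,\beta)$ has distance at most $s$. Then the stored distance of $\beta$ is at most $s$. Let $\beta'$ be the entry kept for its group and label. Pending applicants contribute equally to $(\alpha,\beta)$ and $(\alpha,\beta')$, so the surplus does not decrease. The two stored distances are either equal or both at most $s-|Q|$. Pending applicants add at most $|Q|$, so $(\alpha,\beta')$ has distance at most $s$ in both cases.

There are at most $|Q|+1$ labels, which gives the size bound when $q\le\sqrt m$. When $q>\sqrt m$, fewer than $m/q$ applicants have a nonconstant right outcome on a given group. The stored distance then varies by less than $m/q$ within the group, so the group has at most $m/q+1$ labels. □

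When $Q$ is empty, pair the best entry of $L$, if there is one, with any $\alpha\in U$. By Claim 3, the best criterion over all leaves is optimal for the budget $s$.

Distributing the left candidates takes time $O(m^{p_1})$ per level. Since $q$ changes by a constant factor between levels, Claim 3 and Lemma 2 bound all other work for a child by $O(q^{p_2+\delta}\min\{q,m/q\}\log m)$. The root's list also satisfies the size bound in Claim 3. Level $\nu$ has at most $r^{(p_1+\delta)\nu}=O((m/q)^{p_1+\delta})$ subproblems, so this work totals
$$O\left(m^{p_1+\delta}\,q^{p_2-p_1}\min\{q,m/q\}\log m\right).$$

If $p$ is even, then $p_1=p_2$ and $\min\{q,m/q\}\le\sqrt m$. If $p$ is odd, then $p_1=p_2+1$ and $q^{-1}\min\{q,m/q\}\le1$. In both cases a level costs $O(m^{(p+1)/2+\delta}\log m)$. There are $O(\log m)$ levels and $O(\log m)$ budgets, and using $\delta/2$ in place of $\delta$ absorbs the logarithms. □

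### Proof of Theorem 3

For parts (a) and (b), write the scalar parameters as $\beta_1,\dots,\beta_p$ and restrict them to $[0,n+1]$. We call the following functions *basic*:

- the constant $1$ and the indicators $\mathbb 1[\beta_a\le\gamma]$;
- the products $\mathbb 1[\beta_a\le\gamma]\,\mathbb 1[\beta_{a'}\le\gamma']$, when $a$ and $a'$ belong to different tests;
- the indicators $\mathbb 1[n\beta_a+\beta_{a'}\le\gamma]$, when $a\ne a'$ belong to the same test.

Each basic function is the admission indicator of one applicant. In every test that the function does not mention, we give her the inequality $\beta_a\le n+1$ for some parameter $a$ of that test.

These inequalities can be realized by scorecards. Consider a test with $h_j$ parameters, numbered $1,\dots,h_j$. For a large $K$, make the invertible change of variables
$$\theta=\beta_{h_j}/K,\qquad u_a=1/h_j+(\beta_{h_j}-\beta_a)/K\quad(a<h_j).$$
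With $K=2h_j^2(n+1)$, all the weights, including $u_{h_j}=1-\sum_{a<h_j}u_a$, are positive. After scaling, each of our inequalities has the form $\sum_a\lambda_a\beta_a\le\gamma$ with $\sum_a\lambda_a=1$. It is equivalent to $\sum_au_ax[a]\ge\theta$ for the features
$$x[h_j]=\frac\gamma K-\frac1{h_j}\sum_{a<h_j}\lambda_a,\qquad x[a]=x[h_j]+\lambda_a\quad(a<h_j).$$

If all tests are cutoffs, take $K=1$. The features used below then lie in $[0,n+1]$. A negative cutoff acts like $0$, and a cutoff above $n+1$ admits nobody, so the restriction to $[0,n+1]$ can be dropped.

Let $\xi=1/(2n(n+1))$. We say that $\beta_a$ is *legal with digits* $(e_a,f_a)\in[n]^2$ if
$$e_a+(f_a-1)\xi<\beta_a\le e_a+f_a\xi.$$
A criterion is legal if all of its parameters are.

**Claim 4.** *Let $G$ be a sum of a constant, one function of each $(e_a,f_a)$, and one function of each $(e_a,e_{a'})$, all integer-valued. With $c=1/2$, we can construct $O(n^2)$ pairs of identical applicants so that a criterion is diverse if and only if it is legal and $G\ge0$.*

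*Proof.* The indicator that $\beta_a$ is legal with given digits is a difference of two basic functions.

Now restrict attention to legal criteria. For parameters of different tests, the event $(e_a,e_{a'})=(e,e')$ says that $\beta_a\in(e,e+1]$ and $\beta_{a'}\in(e',e'+1]$. Its indicator is a signed sum of four basic functions. For parameters of the same test, the event says that
$$n\beta_a+\beta_{a'}\in(ne+e',\ ne+e'+1/2],$$
because $(n+1)n\xi=1/2$ and the integer $ne+e'$ determines $(e,e')$. Its indicator is a difference of two basic functions.

Hence some integer combination $G_0$ of $O(n^2)$ basic functions equals $G$ on legal criteria. Let $M$ be an integer exceeding the sum of the absolute values of its coefficients. Define $G_1$ to be $G_0$ minus $M$ times the number of illegal parameters. Then $G_1$ is also an integer combination of $O(n^2)$ basic functions. It equals $G$ on legal criteria and is negative on all others.

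Let $\Lambda\ge1$ bound the absolute values of the coefficients of $G_1$. For each term with coefficient $\lambda$, create two applicants with that admission indicator and with $z=1/2+\lambda/(2\Lambda)$. Include the constant term even if its coefficient is zero, so that the admitted set is nonempty. The sum of $z_i-c$ over admitted applicants is $G_1/\Lambda$, and the claim follows. □

*Proof of part (a).* Apply Claim 4 to $G=\sum_{a<a'}w_{aa'}(e_a,e_{a'})-R$. Every choice of digits is realized by a legal criterion. A diverse criterion therefore exists exactly when the clique instance has answer "yes". □

*Proof of part (b).* We use the digits $e_1,\dots,e_p$ for the first $p$ vertices, and force all of $f_1,\dots,f_p$ to name the last vertex. Let $\psi(f)=2nf-f^2$, and define
$$H=\sum_{a<p}(f_a-f_p),\qquad\Psi=\sum_{a<p}\bigl(\psi(f_a)-\psi(f_p)\bigr).$$
Expanding $\psi$ around $f_p$ gives
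$$\Psi=2(n-f_p)H-\sum_{a<p}(f_a-f_p)^2.\tag{3}$$
If all the $f_a$ are equal, then $H=\Psi=0$. If they are not all equal and $H\le0$, then $\Psi\le-1$.

Let
$$G'=\sum_{a<a'\le p}w_{aa'}(e_a,e_{a'})+\sum_{a\le p}w_{a,p+1}(e_a,f_a)-R,$$
and let $M'$ be an integer exceeding $|R|$ plus $(p+1)^2$ times the largest absolute weight, so that $M'>|G'|$. Apply Claim 4 to $G=G'+M'\Psi$. Put exactly one applicant of each pair in $E_t$. Each pair then contributes exactly $1$ to the distance under every criterion.

Next we make the distance measure $H$. For a legal parameter,
$$f_a=\sum_{e=1}^n\sum_{f=1}^n\Bigl(\mathbb 1[\beta_a\le e+n\xi]-\mathbb 1[\beta_a\le e+(f-1)\xi]\Bigr).$$
On legal criteria, $H$ is thus a sum of $O(n^2)$ basic functions with coefficients $\pm1$. For each term, create an applicant with $z=1/2$, and put her in $E_t$ exactly when the coefficient is $-1$. These applicants do not affect which criteria are diverse. Let $s$ be the number of pairs plus the number of negative terms. Every legal criterion has $\texttt{dist}=s+H$. The set $E_t$ is given by a cutoff on one additional binary feature.

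Suppose a diverse criterion has distance at most $s$. By Claim 4, it is legal and has $G\ge0$. It also has $H\le0$. If the $f_a$ were not all equal, Equation (3) would give $G\le G'-M'<0$. They therefore share a value $f$, and $G=G'\ge0$. Thus $(e_1,\dots,e_p,f)$ is a clique of weight at least $R$.

Conversely, given such a clique, choose each $\beta_a$ with digits $(e_a,f)$. This criterion is diverse and has distance $s$. □

*Proof of part (c).* Let the graph have vertex set $[n]$ and no loops, and let $d\ge2$. For cutoffs $\beta_a\in(0,n]$, put $e_a=\lceil\beta_a\rceil$ and
$$G=\sum_{a<a'}\mathbb 1[e_a\text{ and }e_{a'}\text{ are adjacent}]-\binom d2.$$
Then $G\ge0$ exactly when $e_1,\dots,e_d$ form a clique.

For each $a<a'$ and each ordered pair of adjacent vertices, expand the indicator that $(e_a,e_{a'})$ is that pair into four products $\pm\mathbb 1[\beta_a\le\gamma]\,\mathbb 1[\beta_{a'}\le\gamma']$ with integer thresholds. Omit products with a zero threshold, since they vanish. Represent each remaining product by an applicant whose features $a$ and $a'$ are $\gamma$ and $\gamma'$ and whose other features are $n$. Set $z=1$ for a positive term and $z=0$ for a negative term. Finally, add $\binom d2$ applicants with $z=0$ and all features equal to $n$.

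There are $O(d^2n^2)$ applicants. For cutoffs in $(0,n]$, the admitted set is nonempty and the sum of $z_i-1/2$ over it is $G/2$. A nonpositive cutoff acts like $1$, and a cutoff above $n$ admits nobody. With $c=1/2$, a diverse criterion therefore exists exactly when the graph has a $d$-clique. □
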